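# On the equivalence of regularization and learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear regularization schemes for ill-posed equations are known to give good learning algorithms. We show that linearity is not needed and that the implication can be reversed. With high probability, the empirical normal equation of kernel least squares is itself a deterministic ill-posed problem with an exact operator, at a noise level that can be far below the true one. Hence every order optimal method, linear or not, attains the capacity dependent learning rates when run without modification. This holds for index functions that need not be operator monotone, and for targets outside the hypothesis space. Conversely, worst case noise can be imitated by independent coin tosses. A method with natural invariance and continuity properties therefore attains the kernel independent learning rates if and only if it is order optimal for deterministic problems. For such methods the kernel independent rates, even for a single diagonal kernel, imply the sharper rates for all kernels. As an application, gradient descent with exact line search is minimax optimal and does not saturate.

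*Keywords:* Learning theory; Ill-posed problems; Nonlinear regularization; Minimax rates

## 1. Introduction

We consider the estimation of a regression function from $n$ independent examples $(x_i,y_i)$, using a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Minimizing the empirical squared error leads to the equation

$$T_{\mathbf x}h=b_{\mathbf z},\qquad T_{\mathbf x}=\frac1n\sum_{i=1}^n\langle\cdot,K_{x_i}\rangle K_{x_i},\qquad b_{\mathbf z}=\frac1n\sum_{i=1}^n y_iK_{x_i}.\tag{1}$$

Following De Vito et al. [9], Bauer, Pereverzev and Rosasco [2] proved that the linear filters of regularization theory, applied to (1), are learning algorithms with rates that do not depend on the kernel. Their thesis is that the notion of regularization used for ill-posed problems is also the right one for learning. They point out, however, that learning does not fit directly into the deterministic theory, and their proof works with the explicit form of the filter.

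Later work has also proceeded by analyzing the algorithm. For linear filters, rates that reflect the capacity of the kernel were obtained in [8,6,20,15,23], and adaptive parameter choices in [16,5]. Guastavino and Benvenuto [12] compare deterministic and statistical rates for these filters. Conjugate gradients, which are nonlinear, needed separate arguments based on orthogonal polynomials [4,3,14].

Two approaches are less tied to the algorithm. Deterministic theorems can be lifted by bounding the norm of the random noise, as in Gerth et al. [11]. In (1) this norm is of order $n^{-1/2}$ whatever the capacity, so the capacity dependent rates are lost. Schölpple et al. [21] treat general algorithms whose output has a norm controlled by that of a comparator with the same empirical risk.

In this paper the thesis of [2] is proved as an equivalence. We call a method *order optimal* if it has the optimal worst case error for deterministic equations. Nothing is assumed about how it computes its output. There are two main results.

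* **Every order optimal method learns** (Theorem 8). Applied to (1) as it stands, it satisfies an oracle inequality that gives the capacity dependent rates. Its parameters can be chosen from the data (Theorem 11).
* **Only order optimal methods learn at the optimal rate** (Theorem 13). Suppose that a method is invariant under changes of coordinates and units, and is continuous in a weak sense. If it attains the rates of [2] for one diagonal kernel with binary labels, then it is order optimal for all deterministic problems.

Together they show that, for such methods, the kernel independent rates formally imply the capacity dependent ones.

The first result is obtained by changing the solution and keeping the data. The noise on the large eigenvalues is counted as part of the solution, so only the noise on the small eigenvalues has to be declared. Passing to a nearby smoother solution is an idea of Plato [19] in the deterministic theory. The resulting noise level agrees with the threshold found by Blanchard and Krämer [3] for conjugate gradients. For the second result we use the multiplicities of the eigenvalues to give random noise a prescribed spectral distribution.

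The paper is organized as follows. Section 2 fixes the setting and the priors. Section 3 introduces the methods, proves the two implications, and ends with the probabilistic estimates.

## 2. Learning in RKHS

We first describe the learning problem and the operators attached to it. We then introduce the quantity through which the prior enters our bounds.

### 2.1. Notation and assumptions

Let $\rho$ be a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. Let $\mathcal H$ be a separable RKHS with measurable kernel $K$, and put $K_x=K(x,\cdot)$. We write $\|\cdot\|_\rho$ for the norm of $L^2(X,\rho_X)$. Unmarked norms are those of $\mathcal H$, or of the Hilbert space under discussion.

The target $f$ is the projection of $f_\rho$ onto the closure of $\mathcal H$ in $L^2(X,\rho_X)$. Thus $\|h-f\|_\rho^2$ is the excess risk of $h\in\mathcal H$ over the infimum in $\mathcal H$, and $\mathbb E[(y-f(x))K_x]=0$. We assume

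$$K(x,x)\le1,\qquad |y|\le1,\qquad |f(x)|\le1.\tag{2}$$

The last bound follows from the second when $f=f_\rho$.

### 2.2. Operators

The covariance operator is $T=\mathbb E T_{\mathbf x}$, and $L_K$ is the integral operator with kernel $K$ on $L^2(X,\rho_X)$. We have $\|h\|_\rho=\|T^{1/2}h\|$ for $h\in\mathcal H$. Let $S_{\mathbf x}h=(h(x_i))_{i\le n}$, with the mean square norm on $\mathbb R^n$. Then $T_{\mathbf x}=S_{\mathbf x}^*S_{\mathbf x}$ and $b_{\mathbf z}=S_{\mathbf x}^*\mathbf y$.

The effective dimension and its empirical version are

$$\mathcal N(\lambda)=\operatorname{tr}T(T+\lambda)^{-1},\qquad \mathcal N_{\mathbf x}(\lambda)=\operatorname{tr}T_{\mathbf x}(T_{\mathbf x}+\lambda)^{-1}.$$

Both are non-increasing in $\lambda$. The function $\lambda\mathcal N(\lambda)$ is non-decreasing and at most $1$.

### 2.3. A priori assumptions

Throughout, $\nu>0$ is fixed and $r=\nu+\frac12$. An index function is a continuous non-decreasing function $\phi$ on $[0,1]$ that vanishes exactly at $0$. We say that $\nu$ covers $\phi$ if

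$$\phi(t)/t^\nu\le c_\phi\,\phi(\lambda)/\lambda^\nu\qquad(0<\lambda\le t\le1).\tag{3}$$

This is the qualification condition of [2]. No operator monotonicity or Lipschitz property is required.

Our main bound needs no prior. For a comparison function $g\in\mathcal H$ and a confidence parameter $\tau\ge1$, it involves

$$\beta(g,\lambda)=\|f-g\|_\rho+\lambda^r\|(T+\lambda)^{-\nu}g\|+\|g\|\sqrt{\frac\tau n},\qquad \sigma(\lambda)=\sqrt{\frac{\mathcal N(\lambda)+\tau}{n}}.\tag{4}$$

Source conditions are used only to estimate $\beta$.

**Proposition 1.** *Let $\tau/n\le\lambda\le1$.*

(a) *If $f=\phi(T)v$ with $\|v\|\le R$, and $\nu$ covers $\phi$, then*
$$\beta(f,\lambda)\le c_\phi R\sqrt\lambda\,\phi(\lambda)+R\phi(1)\sqrt{\tau/n}.$$

(b) *If $f=L_K^pw$ with $\|w\|_\rho\le R$ and $0<p\le\frac12$, then $\beta(g,\lambda)\le3R\lambda^p$ for some $g\in\mathcal H$.*

**Proof.** For (a), we have $(t+\lambda)^{-\nu}\phi(t)\le c_\phi\lambda^{-\nu}\phi(\lambda)$. This follows from monotonicity for $t\le\lambda$ and from (3) otherwise.

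For (b), let $g$ be the component of $f$ on the eigenvalues of $L_K$ that are at least $\lambda$. Then $\|f-g\|_\rho\le R\lambda^p$ and $\|g\|\le R\lambda^{p-1/2}$. Each of the last two terms of $\beta$ is at most $\sqrt\lambda\|g\|$. □

## 3. Regularization and learning

We begin with the deterministic notion of optimality and some examples. We then show that it is sufficient for learning, and afterwards that it is necessary.

### 3.1. Regularization methods

An *input* is a quadruple $(A,b,\delta,\lambda)$. Here $A$ is a bounded non-negative self-adjoint operator on a real separable Hilbert space $E$, $b\in E$, and $\delta,\lambda>0$. A *method* is any map $M$ that assigns an element of $E$ to each input.

**Definition 1 (Order optimality).** An element $u$ is a *solution* for the input $(A,b,\delta,\lambda)$ if

$$\|Au-b\|\le\delta,\qquad u=A^\nu v,\qquad\|v\|\le\delta\lambda^{-\nu-1}.\tag{5}$$

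The method $M$ is *order optimal* (for the exponent $\nu$) if there is a constant $C_M$ such that

$$\big\|(A+\lambda)^{1/2}\big(M(A,b,\delta,\lambda)-u\big)\big\|\le C_M\,\delta/\sqrt\lambda\tag{6}$$

whenever $\|A\|\le1$, $\lambda\le1$ and $u$ is a solution.

The parameter $\lambda$ merely encodes the radius $R=\delta\lambda^{-\nu-1}$ of the source set. Thus (6) is the classical bound $\|M-u\|\le CR^{1/(\nu+1)}\delta^{\nu/(\nu+1)}$ of [10], together with the corresponding bound for $\|A^{1/2}(M-u)\|$. A method is free to ignore either $\delta$ or $\lambda$.

**Example 2 (Linear filters).** Let $M=g_\lambda(A)b$, where $g_\lambda$ is a regularization in the sense of [2] with qualification at least $r$. Then

$$(t+\lambda)|g_\lambda(t)|\le C,\qquad (t+\lambda)^r|1-tg_\lambda(t)|\le C\lambda^r.$$

Since $M-u=g_\lambda(A)(b-Au)-(I-Ag_\lambda(A))A^\nu v$, the method is order optimal.

**Example 3 (Discrepancy principle).** Suppose that $M$ satisfies the classical bound for $\|M-u\|$ and that $\|AM-b\|\le C\delta$. Then (6) follows from $\|A^{1/2}h\|^2\le\|h\|\|Ah\|$. This covers the minimal residual version of conjugate gradients stopped by the discrepancy principle, for every $\nu$; see Nemirovskii [18] and Hanke [13, Chapter 3].

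**Example 4 (Gradient descent with data dependent steps).** Put $h_0=0$ and

$$d_k=b-Ah_k,\qquad h_{k+1}=h_k+\alpha_kd_k,\qquad 1\le\alpha_k\le\frac{\|d_k\|^2}{\langle Ad_k,d_k\rangle}.\tag{7}$$

Return the first $h_k$ with $\|d_k\|\le4\delta$, or $0$ if there is none. The choice $\alpha_k=1$ is Landweber iteration. The upper endpoint is exact line search, which for (1) minimizes the empirical risk along the gradient. Exact line search is also defined when $\|A\|>1$.

We end this section by verifying Definition 1 for the last example.

**Proposition 5.** *Every method of the form (7) is order optimal for every $\nu>0$. If $\|A\|\le1$ and the input has a solution, it stops after at most $(4\nu+4)/\lambda$ steps.*

**Proof.** Let $\mu_k$ be the spectral measure of $d_k$ with respect to $A$, so that $d\mu_{k+1}=(1-\alpha_kt)^2d\mu_k$. Put $q=2\nu+2$. For $j\in\{1,q\}$ define

$$w_j(t)=\min(1,\lambda/t)^j,\qquad V_j(k)=\int w_j\,d\mu_k .$$

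By (5), $V_q(0)\le4\delta^2$.

Suppose that $V_q(k)\le4\delta^2$ and $\|d_k\|>4\delta$. Then $\mu_k([\lambda,\infty))\ge\frac34\|d_k\|^2$, so the step is well defined. Consider the mean of $t$ under the normalized measure $tw_j\,d\mu_k$. It can only increase when we restrict the measure to $[\lambda,\infty)$. It can again only increase when we remove the factor $tw_j$, which is non-increasing there. Hence

$$\frac{\int t^2w_j\,d\mu_k}{\int tw_j\,d\mu_k}\le\frac{\langle Ad_k,d_k\rangle}{\frac34\|d_k\|^2}\le\frac4{3\alpha_k},$$

and therefore

$$V_j(k)-V_j(k+1)\ge\frac23\alpha_k\int tw_j\,d\mu_k.\tag{8}$$

By induction, $V_q(k)\le4\delta^2$ and (8) hold until the method stops. For $j=1$, the right side of (8) is at least $\alpha_k\lambda\|d_k\|^2/2$.

Put $\xi_k=V_1(k)/(4\delta^2)$ and $q'=q/(q-1)$. Before stopping, Hölder's inequality gives $\|d_k\|^2/(4\delta^2)\ge\max(1,\xi_k)^{q'}$. Summing over the steps taken,

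$$\lambda\sum_k\alpha_k\le2\sum_k\frac{\xi_k-\xi_{k+1}}{\max(1,\xi_k)^{q'}}\le2\int_0^\infty\frac{d\xi}{\max(1,\xi)^{q'}}=2q.$$

Since $\alpha_k\ge1$, this bounds the number of steps.

The output is $M=\gamma(A)b$, where $1-t\gamma(t)=\prod_k(1-\alpha_kt)$. For $t\le\lambda/(2q)$ we have $0\le\gamma(t)\le2q/\lambda$ and $0\le1-t\gamma(t)\le1$. By the decomposition in Example 2, the component of $M-u$ on this part of the spectrum has norm at most $(2q+1)\delta/\lambda$. On the remaining part we use $\|A(M-u)\|\le5\delta$ and $(t+\lambda)^{1/2}\le Ct/\sqrt\lambda$. Together these give (6). □

### 3.2. Main result

We need two lemmas. The first is deterministic and produces a solution from a weak bound on the noise.

**Lemma 6.** *Let $(A,b,\delta,\lambda)$ be an input and let $g\in E$. Put*

$$s_1=\|(A+\lambda)^{-1/2}(b-Ag)\|,\qquad s_2=\lambda^r\|(A+\lambda)^{-\nu}g\|.$$

*If $\delta\ge2^{r+1}\sqrt\lambda\,(s_1+s_2)$, then the input has a solution $u$ with $\|(A+\lambda)^{1/2}(u-g)\|\le\delta/\sqrt\lambda$.*

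**Proof.** Let $Q$ be the spectral projection of $A$ for $[0,\lambda)$, and let $e=b-Ag$. Define

$$v=A^{-\nu-1}(I-Q)b,\qquad u=A^\nu v.$$

Since $t+\lambda\le2\lambda$ for $t<\lambda$, we have $\|Qe\|\le\sqrt{2\lambda}\,s_1$ and $\|(A+\lambda)^{1/2}Qg\|\le2^rs_2$. Hence

$$\|b-Au\|=\|Qe+AQg\|\le\sqrt\lambda\,(\sqrt2s_1+2^rs_2)\le\delta.$$

Since $t+\lambda\le2t$ for $t\ge\lambda$,

$$\lambda^{\nu+1}\|v\|\le\lambda^{\nu+1}\big(\|A^{-\nu-1}(I-Q)e\|+\|A^{-\nu}(I-Q)g\|\big)\le\sqrt\lambda\,(\sqrt2s_1+2^\nu s_2)\le\delta.$$

So $u$ is a solution. Finally, $u-g=A^{-1}(I-Q)e-Qg$, which gives $\|(A+\lambda)^{1/2}(u-g)\|\le2s_1+2^rs_2\le\delta/\sqrt\lambda$. □

The second lemma describes the effect of sampling. Its proof is in Section 3.4.

**Lemma 7.** *There are an absolute constant $c_0\ge1$ and a constant $C_\nu\ge1$, depending only on $\nu$, with the following property. Assume (2), and let $g\in\mathcal H$, $\tau\ge1$ and*

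$$c_0(\tau+\log n)/n\le\lambda\le1.\tag{9}$$

*Then, on an event of probability at least $1-C_\nu e^{-\tau}$,*

$$\tfrac12(T+\lambda)\le T_{\mathbf x}+\lambda\le\tfrac32(T+\lambda),\tag{10}$$

$$\|(T_{\mathbf x}+\lambda)^{-1/2}(b_{\mathbf z}-T_{\mathbf x}g)\|+\lambda^r\|(T_{\mathbf x}+\lambda)^{-\nu}g\|\le C_\nu\big(\beta(g,\lambda)+\sigma(\lambda)\big),\tag{11}$$

$$\tfrac13\mathcal N(\lambda)-1\le\mathcal N_{\mathbf x}(\lambda)\le3\mathcal N(\lambda)+1.\tag{12}$$

We can now state the first main theorem. Put $C_0=2^{r+1}C_\nu$.

**Theorem 8.** *Under the assumptions of Lemma 7, the following holds with probability at least $1-C_\nu e^{-\tau}$, simultaneously for all*

$$\delta\ge C_0\sqrt\lambda\,\big(\beta(g,\lambda)+\sigma(\lambda)\big).\tag{13}$$

*The input $(T_{\mathbf x},b_{\mathbf z},\delta,\lambda)$ has a solution in the sense of Definition 1. For every order optimal method $M$, the estimator $f_{\mathbf z}=M(T_{\mathbf x},b_{\mathbf z},\delta,\lambda)$ satisfies*

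$$\|f_{\mathbf z}-f\|_\rho\le(2C_M+3)\frac{\delta}{\sqrt\lambda},\qquad\|f_{\mathbf z}-g\|\le(2C_M+2)\frac\delta\lambda.\tag{14}$$

**Proof.** Work on the event of Lemma 7. By (11) and (13), Lemma 6 applies with $A=T_{\mathbf x}$ and $b=b_{\mathbf z}$, and yields a solution $u$. Since $\|T_{\mathbf x}\|\le1$, (6) and the triangle inequality give

$$\|(T_{\mathbf x}+\lambda)^{1/2}(f_{\mathbf z}-g)\|\le(C_M+1)\delta/\sqrt\lambda.\tag{15}$$

By (10), we may replace $T_{\mathbf x}$ by $T$ at the cost of a factor $\sqrt2$. The resulting norm dominates both $\|f_{\mathbf z}-g\|_\rho$ and $\sqrt\lambda\|f_{\mathbf z}-g\|$. It remains to note that $\|f-g\|_\rho\le\delta/\sqrt\lambda$. □

**Remark 9 (What is transferred).** The event does not depend on $M$ or $\delta$, so both may be chosen after seeing the data. Because the sample is a legitimate deterministic input, other deterministic guarantees transfer as well. One example is the bound on the number of steps in Proposition 5.

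**Corollary 10.** *Assume (2) and let $M$ be order optimal. Below, $C_1$ is any sufficiently large constant. The constants, and the meaning of "large $n$", depend only on $\nu$, $C_M$, $C_1$ and the parameters in the hypotheses.*

(a) *Let $f=\phi(T)v$ with $\|v\|\le R$, where $\nu$ covers $\phi$. Let $\lambda$ satisfy (9), and put $\varepsilon=\sqrt\lambda\,\phi(\lambda)+\sigma(\lambda)$ and $\delta=C_1\sqrt\lambda\,\varepsilon$. With probability at least $1-C_\nu e^{-\tau}$,*

$$\|f_{\mathbf z}-f\|_\rho+\sqrt\lambda\,\|f_{\mathbf z}-f\|\le C\varepsilon.$$

(b) *Let $f=L_K^pw$ with $\|w\|_\rho\le R$ and $0<p\le r$. Let $\mathcal N(\lambda)\le c\lambda^{-\gamma}$ for all $\lambda\le1$, where $0<\gamma\le1$ and $2p+\gamma>1$. Choose $\lambda=n^{-1/(2p+\gamma)}$ and $\delta=C_1\lambda^{p+1/2}$. For large $n$, with probability at least $1-C_\nu/n$,*

$$\|f_{\mathbf z}-f\|_\rho\le Cn^{-\frac p{2p+\gamma}},\qquad\text{and, if }p>\tfrac12,\qquad\|f_{\mathbf z}-f\|\le Cn^{-\frac{p-1/2}{2p+\gamma}}.$$

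**Proof.** Combine Theorem 8 with Proposition 1. In (b) take $\tau=\log n$, and use $\phi(t)=t^{p-1/2}$ if $p>\frac12$. For large $n$, (9) holds and $\sigma(\lambda)\le C\lambda^p$. □

For $p>\frac12$ the rates in (b) are the minimax rates [8,6,20]. For $p\le\frac12$ they are the rates obtained for linear filters in [15]. By Proposition 5, gradient descent with exact line search attains them with no upper limit on $p$.

If $\gamma<1$, the level $\delta$ in (b) is $o(n^{-1/2})$, whereas the true noise is in general of order $n^{-1/2}$. So $f$ itself is typically not a solution for this input.

The next result removes the need to know the prior or the capacity. It uses the balancing principle in the form of [16,5]. Let $\Lambda$ be the set of powers of $2$ in $[3c_0n^{-1}\log n,1]$. For $\mu\in\Lambda$ put

$$\hat\sigma(\mu)=\sqrt{\frac{\mathcal N_{\mathbf x}(\mu)+\log^2n}{n}},\qquad f^\mu=M\big(T_{\mathbf x},b_{\mathbf z},4C_0\sqrt\mu\,\hat\sigma(\mu),\mu\big).$$

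Let $\hat\lambda$ be the largest $\lambda\in\Lambda$ such that

$$\|(T_{\mathbf x}+\mu)^{1/2}(f^\lambda-f^\mu)\|\le8C_0(C_M+1)\hat\sigma(\mu)\qquad\text{for all }\mu\in\Lambda,\ \mu\le\lambda.$$

**Theorem 11.** *Assume (2) and let $M$ be order optimal. Let $f=\phi(T)v$ with $\|v\|\le R$, where $\nu$ covers $\phi$. Define $\lambda_*$ by*

$$\lambda_*\phi(\lambda_*)^2=\big(\mathcal N(\lambda_*)+\log^2n\big)/n.$$

*For $n\ge n_0$, with probability at least $1-C_\nu/n$,*

$$\|f^{\hat\lambda}-f\|_\rho\le C\sqrt{\lambda_*}\,\phi(\lambda_*),\qquad\|f^{\hat\lambda}-f\|\le C\phi(\lambda_*).$$

*Here $C$ and $n_0$ depend only on $\nu$, $C_M$, $\phi$ and $R$.*

**Proof.** Define $\bar\sigma$ like $\hat\sigma$, with $\mathcal N$ in place of $\mathcal N_{\mathbf x}$. Take $\tau=2\log n$, and fix $c\in(0,1)$ with $c_\phi R\sqrt c\le\frac12$. For large $n$, $\lambda_*$ exists in $(0,1]$ and is at least $\log^2n/(n\phi(1)^2)$. So there is $\lambda\in\Lambda$ with $c\lambda_*/2<\lambda\le c\lambda_*$.

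Let $\mu\in\Lambda$ with $\mu\le\lambda$. Then $\sqrt\mu\,\phi(\mu)\le\sqrt c\,\bar\sigma(\lambda_*)\le\sqrt c\,\bar\sigma(\mu)$. For large $n$, Proposition 1 gives $\beta(f,\mu)\le\bar\sigma(\mu)$, and also $\sigma(\mu)\le\bar\sigma(\mu)$.

Intersect the events of Lemma 7 for these $\mu$, with $g=f$. The intersection has probability at least $1-C_\nu/n$. On it, (12) gives $\bar\sigma/2\le\hat\sigma\le2\bar\sigma$ at each such $\mu$. Hence (13) holds, and by (15),

$$\|(T_{\mathbf x}+\mu)^{1/2}(f^\mu-f)\|\le4C_0(C_M+1)\hat\sigma(\mu).$$

Since $\hat\sigma$ is non-increasing, $\lambda$ passes the test that defines $\hat\lambda$. Thus $\hat\lambda\ge\lambda$, and

$$\|(T_{\mathbf x}+\lambda)^{1/2}(f^{\hat\lambda}-f)\|\le12C_0(C_M+1)\hat\sigma(\lambda).$$

Finally, $\bar\sigma(\lambda)\le\sqrt{2/c}\,\bar\sigma(\lambda_*)$ because $\mu\mathcal N(\mu)$ is non-decreasing. We conclude by (10). □

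In particular, for $p>\frac12$ both rates of Corollary 10(b) are attained adaptively, with no logarithmic loss.

### 3.3. The converse: binary labels imitate worst case noise

Samples produce only special inputs, so a converse must assume some coherence between the values of a method on different inputs.

**Definition 2 (Natural method).** A method $M$ is *natural* if it has the following properties.

* (N1) If $U:E\to E'$ is a linear isometry and $A'U=UA$, then $M(A',Ub,\delta,\lambda)=UM(A,b,\delta,\lambda)$.
* (N2) For $s,t>0$, $M(sA,stb,st\delta,s\lambda)=tM(A,b,\delta,\lambda)$.
* (N3) If $(A,b,\delta,\lambda)$ has a solution, there are $s_k,t_k\to1$ such that $M(\cdot,\cdot,\delta,\lambda)$ is norm continuous at each point $(s_kA,t_kb)$, and its values at these points tend to $M(A,b,\delta,\lambda)$.

Property (N1) says that coordinates do not matter, and neither do directions that do not interact with the data. Property (N2) says that units do not matter. Property (N3) is a form of continuity that allows for stopping rules.

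Filters $g_\lambda(t)=\lambda^{-1}g_1(t/\lambda)$ with continuous $g_1$ are natural. They include Tikhonov regularization, its iterates and gradient flow. Exact line search and the minimal residual method, stopped by the discrepancy principle, are also natural. Indeed, shrinking $b$ slightly makes all the inequalities in the stopping rule strict, so that the stopping index is locally constant.

We use a single kernel. Let $X=\{0,1,2,\dots\}$, and let $K(x,x')=1$ if $x=x'\ge1$ and $K(x,x')=0$ otherwise. Then $\mathcal H=\ell^2$, and $T$ and $T_{\mathbf x}$ are diagonal. Their entries are the masses of the points and their empirical frequencies.

Let $\mathcal D$ be the set of finitely supported distributions on $X\times\{-1,1\}$ such that $f_\rho=T^\nu v$ with $\|v\|\le1$. In this section

$$\lambda_n=n^{-1/(2r+1)},\qquad\text{so that}\qquad\lambda_n^{\nu+1}=n^{-1/2}.$$

**Proposition 12.** *Let $A=\sum_{i=1}^mt_iP_i$, where $t_i>0$ and the $P_i$ are orthogonal projections of infinite rank that sum to the identity of $E$. Let $b\in E$ and $b_i=P_ib$. Assume*

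$$\sum_{t_i<1}\|b_i\|^2\le\frac14,\qquad\sum_{t_i\ge1}t_i^{-2\nu-2}\|b_i\|^2\le1,$$

*and put $u^\sharp=\sum_{t_i\ge1}b_i/t_i$. For large $n$ there are*

* *a distribution $\rho_n\in\mathcal D$,*
* *a finite dimensional subspace $V\subset\mathcal H$ containing $f_{\rho_n}$, $b_{\mathbf z}$ and the ranges of $T$ and $T_{\mathbf x}$, and*
* *a sample dependent isometry $U:V\to E$ with $UT=\lambda_nAU$ on $V$,*

*such that, in probability,*

$$\lambda_n^{-1}\|T_{\mathbf x}-T\|\to0,\qquad\sqrt n\,Ub_{\mathbf z}\to b.$$

*Moreover, $Uf_{\rho_n}=\lambda_n^\nu u^\sharp$ with probability tending to one.*

**Proof.** To each $i$ with $b_i\ne0$ assign a set $G_i$ of positive integers. The sets are disjoint, and each point of $G_i$ has mass $\lambda_nt_i$.

* If $t_i\ge1$, then $G_i$ is a single point, at which $f_{\rho_n}=\lambda_n^\nu\|b_i\|/t_i$.
* If $t_i<1$, then $G_i$ has $\lceil\|b_i\|^2/(\lambda_nt_i)\rceil$ points, at which $f_{\rho_n}=0$.

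The total mass used is at most $\frac14+o(1)$. Put the rest at $0$, with $f_{\rho_n}(0)=0$. The labels are $\pm1$ with conditional mean $f_{\rho_n}$. The non-zero coordinates of $T^{-\nu}f_{\rho_n}$ are $t_i^{-\nu-1}\|b_i\|$ for $t_i\ge1$, so $\rho_n\in\mathcal D$.

Let $V$ be spanned by the coordinates in $\bigcup_i G_i$, and let $B_i$ be the restriction of $\sqrt n\,b_{\mathbf z}$ to $G_i$. Using the Hilbert–Schmidt norm,

$$\lambda_n^{-2}\,\mathbb E\|T_{\mathbf x}-T\|^2\le(n\lambda_n^2)^{-1}=\lambda_n^{2\nu}\to0.$$

If $t_i\ge1$, the scalar $B_i$ has mean $\|b_i\|$ and variance at most $\lambda_nt_i$. If $t_i<1$, then

$$\|B_i\|^2=\frac1n\sum_k\mathbf 1[x_k\in G_i]+\frac2n\sum_{k<l}y_ky_l\,\mathbf 1[x_k=x_l\in G_i].$$

The first term tends to $\|b_i\|^2$ in probability. The summands of the second are centered and uncorrelated, so its variance is at most $2\sum_{x\in G_i}\rho_X(\{x\})^2\le2\lambda_n$. In both cases $\|B_i\|\to\|b_i\|$ in probability.

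Since $P_i$ has infinite rank, we can map the coordinates in $G_i$ isometrically into its range, sending $B_i$ to a non-negative multiple of $b_i$. This defines $U$. It satisfies $UT=\lambda_nAU$ and $\sqrt n\,Ub_{\mathbf z}\to b$. With probability tending to one, all the scalars $B_i$ with $t_i\ge1$ are positive, and then $Uf_{\rho_n}=\lambda_n^\nu u^\sharp$. □

For $a\ge1$ write $M_a(A,b,\delta,\lambda)=M(A,b,a\delta,\lambda)$. This is the same method with a safety factor on the noise level. For the estimator $f_{\mathbf z}=M_a(T_{\mathbf x},b_{\mathbf z},n^{-1/2},\lambda_n)$, consider the kernel independent bounds of [2, Corollary 17],

$$\|f_{\mathbf z}-f_\rho\|_\rho\le Cn^{-\frac r{2r+1}},\qquad\|f_{\mathbf z}-f_\rho\|\le Cn^{-\frac{r-1/2}{2r+1}}.\tag{16}$$

**Theorem 13.** *For a natural method $M$ the following are equivalent. The factor $a\ge1$ may differ from one statement to another.*

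(i) *Some $M_a$ is order optimal.*

(ii) *Some $M_a$ satisfies the error bounds of Theorem 8, with some constant in place of $C_M$, for all kernels and distributions obeying (2).*

(iii) *For some $a$ and $C$, (16) holds with probability tending to one, uniformly over all kernels and distributions obeying (2) and $f_\rho=T^\nu v$ with $\|v\|\le1$.*

(iv) *For some $a$ and $C$, and for the diagonal kernel above,*
$$\limsup_{n\to\infty}\ \inf_{\rho\in\mathcal D}\ P[\,(16)\text{ holds}\,]>0.$$

**Proof.** Theorem 8 shows that (i) implies (ii). For (ii)⇒(iii), take $g=f_\rho$, $\tau=\log n$ and $\lambda=\lambda_n$. Since $\mathcal N(\lambda)\le1/\lambda$, we have $\beta+\sigma\le4\lambda_n^r$ for large $n$. So $\delta=4C_0n^{-1/2}$ satisfies (13), and (14) gives (16). Clearly (iii) implies (iv).

Assume (iv). We show that $M_{8a}$ is order optimal.

*Normalization.* Let $u=A^\nu v$ be a solution for an input $(A,b,\delta,\lambda)$. Under the scaling in (N2), $u$ is replaced by $tu$, and both sides of (6) are multiplied by $t\sqrt s$. We may therefore assume $\lambda=1$ and $\delta=\frac18$, with no restriction on $\|A\|$. Thus $\|v\|\le\frac18$ and $\|Au-b\|\le\frac18$. It suffices to prove

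$$\|(A+1)^{1/2}(M(A,b,a,1)-u)\|\le2C+1.\tag{17}$$

By (N1), we may replace $A$ by the direct sum of countably many copies of itself, with $b$, $u$ and $v$ in the first copy. Every non-zero spectral projection of $A$ then has infinite rank.

*Approximation.* Since $a\ge1$, $u$ is a solution for $(A,b,a,1)$. Let $(s,t)$ be one of the pairs given by (N3), close to $(1,1)$, and put $b'=tb$. Let $A'$ be a strictly positive step function of $A$ that is close to $sA$ in norm. Put $u'=(A')^\nu v$. If these approximations are close enough, then $\|A'u'-b'\|\le\frac14$.

Let $Q$ be the spectral projection of $A'$ for $(0,1)$. We obtain

$$\|Qb'\|\le\tfrac38,\qquad\|(A')^{-\nu-1}(I-Q)b'\|\le\tfrac38.$$

So Proposition 12 applies to $(A',b')$. The element $u^\sharp$ defined there satisfies

$$u^\sharp-u'=(A')^{-1}(I-Q)(b'-A'u')-Qu',$$

and hence

$$\|(A'+1)^{1/2}(u^\sharp-u')\|\le\sqrt2\,\big(\tfrac14+\tfrac18\big)\le1.\tag{18}$$

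*Passage through the learning problem.* With $\rho_n$ and $U$ from Proposition 12, define

$$A''=\lambda_n^{-1}UT_{\mathbf x}U^*+A'(I-UU^*),\qquad b''=\sqrt n\,Ub_{\mathbf z}.$$

The range of $U$ reduces $A'$. Therefore $A''$ is non-negative and self-adjoint, and

$$A''U=\lambda_n^{-1}UT_{\mathbf x},\qquad A''-A'=\lambda_n^{-1}U(T_{\mathbf x}-T)U^*.$$

In particular $(A'',b'')\to(A',b')$ in probability.

Apply (N1) to the inclusion $V\subset\mathcal H$ and to $U$, and apply (N2) with the factors $\lambda_n$ and $\lambda_n^\nu$. This gives $f_{\mathbf z}\in V$ and

$$Uf_{\mathbf z}=\lambda_n^\nu\,M(A'',b'',a,1).$$

When (16) holds and $Uf_{\rho_n}=\lambda_n^\nu u^\sharp$, it follows that

$$\|(A'+1)^{1/2}(M(A'',b'',a,1)-u^\sharp)\|=\lambda_n^{-r}\|(T+\lambda_n)^{1/2}(f_{\mathbf z}-f_{\rho_n})\|\le2C.$$

By (iv), this happens with probability bounded away from zero along a subsequence of $n$. Together with (18), we conclude that there are pairs $(A'',b'')$ arbitrarily close to $(A',b')$ with

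$$\|(A'+1)^{1/2}(M(A'',b'',a,1)-u')\|\le2C+1.$$

*Limit.* Let $A'\to sA$, and choose these pairs so that they converge to $(sA,tb)$. Continuity of $M$ at that point gives

$$\|(sA+1)^{1/2}(M(sA,tb,a,1)-s^\nu u)\|\le2C+1.$$

Letting $(s,t)\to(1,1)$ along the sequence in (N3) proves (17). □

**Remark 14 (Self-improvement and negative results).** Statement (iv) concerns only the estimation of the biases of finitely many coins, where $T$ and $T_{\mathbf x}$ commute. For a natural method it nevertheless implies, up to a safety factor, Corollary 10 and Theorem 11 for every kernel.

In the other direction, a deterministic failure of order optimality that persists for all safety factors rules out the learning rates (16). For example, Bakushinskii's argument [1] shows that no natural method that ignores both $\delta$ and $\lambda$ satisfies (iv). If it did, then taking $\delta=\|v\|\lambda^{\nu+1}$ and $\lambda\to0$ in (6) would force $M=A^{-1}b$ for invertible $A$. This contradicts (6) for a small scalar $A$ with $b=\delta$, $\lambda=1$ and $u=0$.

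**Remark 15 (Scope).** Theorem 8 applies to all order optimal methods, but the converse is proved only for natural ones. It does not cover fixed step sizes, which violate (N2). Nor does it cover rules that use traces of $T_{\mathbf x}$, such as generalized cross-validation, which violate (N1). Because of (9), we obtain no optimal rates for $2p+\gamma\le1$. That range is studied for linear filters, under embedding assumptions, in [23].

### 3.4. Probabilistic estimates

Lemma 7 rests on two known inequalities, in which $c$ and $C$ are absolute constants. The first is Talagrand's inequality in the form of Bousquet [7], applied to the linear functionals of norm at most one.

**Proposition 16.** *Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$ in a separable Hilbert space. Suppose that $\|\xi\|\le H$, $\mathbb E\|\xi\|^2\le V^2$, and $\mathbb E\langle\xi,h\rangle^2\le W^2\|h\|^2$ for all $h$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

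$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi\Big\|\le C\Big(\frac V{\sqrt n}+W\sqrt{\frac\tau n}+\frac{H\tau}n\Big).$$

For a scalar $\xi\in[0,H]$ we may take $V^2=W^2=H\,\mathbb E\xi$. This gives

$$\Big|\frac1n\sum_i\xi_i-\mathbb E\xi\Big|\le\frac12\mathbb E\xi+\frac{CH\tau}n.\tag{19}$$

The second is a special case of Bernstein's inequality with intrinsic dimension [17], [22, Chapter 7].

**Proposition 17.** *Let $Z_1,\dots,Z_n$ be independent copies of a centered self-adjoint Hilbert–Schmidt operator $Z$. Suppose that $\|Z\|\le L$, $\|\mathbb EZ^2\|\le L$ and $\operatorname{tr}\mathbb EZ^2\le dL$, where $L,d\ge1$. Then*

$$P\Big[\Big\|\frac1n\sum_iZ_i\Big\|>\frac12\Big]\le Cd\,e^{-cn/L}.$$

**Proof of Lemma 7.** Write $G=(T+\lambda)^{-1}$ and $G_{\mathbf x}=(T_{\mathbf x}+\lambda)^{-1}$. We use

$$\|G^{1/2}K_x\|^2\le1/\lambda,\qquad\mathbb E\|G^{1/2}K_x\|^2=\mathcal N(\lambda),\qquad\frac{\tau}{n\sqrt\lambda}\le\sqrt{\frac\tau n}.$$

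*Proof of (10) and (12).* Let $Z=G^{1/2}(K_x\otimes K_x-T)G^{1/2}$. Then $\|Z\|\le1/\lambda$ and $\mathbb EZ^2\le\lambda^{-1}TG$. Proposition 17, with $L=1/\lambda$ and $d=n$, gives (10) outside an event of probability $Ce^{-\tau}$ if $c_0$ is large.

From now on assume (10). Then $\frac23G\le G_{\mathbf x}\le2G$. By the Löwner–Heinz inequality,

$$\|G_{\mathbf x}^\theta G^{-\theta}\|\le\sqrt2\qquad(|\theta|\le\tfrac12).\tag{20}$$

Apply (19) to $\xi=\|G^{1/2}K_x\|^2$. For large $c_0$ it gives

$$|\operatorname{tr}T_{\mathbf x}G-\mathcal N(\lambda)|\le\tfrac12\mathcal N(\lambda)+\tfrac12,$$

and (12) follows.

*The first term in (11).* We have

$$b_{\mathbf z}-T_{\mathbf x}g=\frac1n\sum_i(y_i-f(x_i))K_{x_i}+S_{\mathbf x}^*\big(f(x_i)-g(x_i)\big)_{i\le n}.$$

The vector $\xi=(y-f(x))G^{1/2}K_x$ is centered. Proposition 16 applies to it with $H=2/\sqrt\lambda$, $V^2=4\mathcal N(\lambda)$ and $W=2$. By (20), the first sum therefore contributes at most $C\sigma(\lambda)$.

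For the second summand we use $\|G_{\mathbf x}^{1/2}S_{\mathbf x}^*\|\le1$, and we apply (19) to $(f(x)-g(x))^2\le(1+\|g\|)^2$. Its contribution is at most

$$C\big(\|f-g\|_\rho+(1+\|g\|)\sqrt{\tau/n}\big)\le C\big(\beta(g,\lambda)+\sigma(\lambda)\big).$$

*The second term in (11).* Write $\nu=k+\theta$, with $k$ a non-negative integer and $-\frac12<\theta\le\frac12$. The identity $G_{\mathbf x}-G=G_{\mathbf x}(T-T_{\mathbf x})G$ and a telescoping sum give

$$G_{\mathbf x}^\nu g=G_{\mathbf x}^\theta G^kg+\sum_{j=1}^kG_{\mathbf x}^{\nu-j+1}(T-T_{\mathbf x})G^jg.$$

For $j\le k$ we have $r-j>0$, so (20) yields $\|G_{\mathbf x}^{\nu-j+1}G^{-1/2}\|\le\sqrt2\,\lambda^{j-r}$. With $h_j=(\lambda G)^jg$, we obtain

$$\lambda^r\|G_{\mathbf x}^\nu g\|\le\sqrt2\,\lambda^r\|G^\nu g\|+\sqrt2\sum_{j=1}^k\|G^{1/2}(T-T_{\mathbf x})h_j\|.$$

The functions $h_j$ are deterministic, with $\|h_j\|\le\|g\|$ and $\|h_j\|_\rho\le\sqrt\lambda\|g\|$. Apply Proposition 16 to $\xi=h_j(x)G^{1/2}K_x$, with $H=\|g\|/\sqrt\lambda$ and $V=W=\|g\|$. Each term of the last sum is then at most $C\|g\|\sqrt{\tau/n}$. This proves (11).

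We have used $k+4$ events, each of which fails with probability at most $Ce^{-\tau}$. The lemma follows. □
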